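\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\NF}{\mathrm{N}^F}
\newcommand{\TB}{\mathrm{T}^B}
\newcommand{\NL}{\mathrm{N}_{\mathcal{L}}}
\newcommand{\TL}{\mathrm{T}_{\mathcal{L}}}
\DeclareMathOperator{\rank}{rank}

\title{\bf Low-Rank Matrices Over an Affine Set:\\ A Short Proof of the Normal Cone Intersection Rule}
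\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimality conditions for low-rank matrix optimization over an affine set rest on a theorem of Li, Xiu and Luo: under linear independence assumptions, the Fr\'echet normal cone to the feasible set is the sum of the normal cones to the two constraints. We prove the whole theorem by a change of coordinates. The affine residual and a Schur complement serve as independent variables, so the feasible set becomes a product of cones, and the rule reduces to taking the polar of a product. The only analytic result used is the inverse function theorem. One argument covers points of every rank, and it also gives the recently obtained version of the rule under a weaker assumption. We deduce the first-order optimality condition and check its hypothesis for Hankel matrix approximation and low-rank representation.
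\end{abstract}

\section{Introduction}

The subject of this paper is the feasible set of the problem
\begin{equation}\label{P}
\begin{aligned}
\min_{X\in\R^{m\times n}}&~~f(X)\\
\text{s.t.}&~~\langle A^i,X\rangle=b_i,\quad i=1,\ldots,l,\\
&~~\rank(X)\le r,
\end{aligned}\tag{rank-MOA}
\end{equation}
in which $f$ is continuously differentiable and $0<r<n\le m$. Writing $\cA(X):=(\langle A^i,X\rangle)_{i=1}^l$, this set is $\cL\cap\R(r)$, where
\[
\cL:=\{X\in\R^{m\times n}:\cA(X)=b\},\qquad \R(r):=\{X\in\R^{m\times n}:\rank(X)\le r\}.
\]
Models of this kind occur in system identification and signal processing. To obtain Lagrange multipliers for them, one splits the Fr\'echet normal cone to $\cL\cap\R(r)$ into the normal cones to $\cL$ and to $\R(r)$. The general rule for doing so \cite[Theorem 6.42]{RW} asks for Clarke regularity, which $\R(r)$ lacks at matrices of rank less than $r$.

The main theorem of Li, Xiu and Luo \cite[Theorem 2.1]{LXL} supplies the splitting. At rank $r$, their proof combines the general rule with the cone formulas for $\R(r)$ from \cite{Luke,SU} and a nondegeneracy criterion from \cite{AHO}. At lower rank, it replaces $\R(r)$ by a finite union of subspaces, finds a multiplier on each subspace, and shows that these multipliers agree. A remainder term is then removed by a case analysis, under an additional hypothesis.

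Three later papers are closely related. Li and Luo \cite[Theorem 3.1]{LL} follow the same plan with larger subspaces, which removes the remainder and weakens the hypotheses. Yang, Gao and Yuan \cite[Theorem 2 and Appendix C.1]{YGY} derive intersection rules for tangent sets from a general theorem on smooth parameterizations. Wang, Xiao and Liu \cite[Theorem 3.9]{WXL} allow nonlinear equations and obtain the normal cone at every rank under a transversality condition, which for affine equations is Assumption \ref{ass1} below. They use an estimate of the Mordukhovich normal cone and regularity at rank $r$. For lower rank they need a separate lemma \cite[Lemma 3.8]{WXL}, which decomposes a direction into rank-one terms and constructs a nearly feasible curve for each term.

We replace these arguments by one lemma, proved from the inverse function theorem. The point is that the linear independence assumption says exactly that the affine residual and the Schur complement belong to a common system of local coordinates. In that system the two constraints involve different variables, so regularity plays no role. The proof needs no Mordukhovich cones, no previously known formula for the cones of $\R(r)$, no matching of multipliers and no separate construction at lower rank.

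The contribution is the proof; the sufficiency of Assumption \ref{ass1} at every rank is already in \cite{WXL}. The ingredients are classical. The Schur complement is the textbook defining map of the fixed-rank manifold \cite[Example 5.30]{Lee}, and a closely related device is used in \cite[Appendix A]{OMAU} for the tangent cone to $\R(r)$ alone. Our lemma is a conic instance of the change-of-coordinates principle \cite[Exercise 6.7]{RW}, and we prove it in full. For convex constraints, local reduction to a cone under nondegeneracy is a standard technique \cite{BS}.

Section 2 contains the complete proof of the intersection rule. Section 3 draws the first-order optimality condition from it, Section 4 treats two applications, and Section 5 concludes.

Throughout, matrix spaces carry the inner product $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$ and its norm $\|\cdot\|_F$. A star denotes the adjoint of a linear map. The matrix $E_{jk}$ has a one in position $(j,k)$ and zeros elsewhere, and $U_J$ consists of the columns of $U$ with indices in $J$.

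\section{Normal Cone Intersection Rule}

We first fix the definitions, following \cite{RW}. A cone is a nonempty set $\cK$ with $t\cK\subseteq\cK$ for all $t\ge0$; it need not be convex. Its polar is $\cK^\circ:=\{W:\langle W,H\rangle\le0~\text{for all}~H\in\cK\}$. The Bouligand tangent cone and the Fr\'echet normal cone to a set $\Omega$ at $X\in\Omega$ are
\[
\TB_\Omega(X):=\Big\{\lim_{k\to\infty}\frac{Y^k-X}{t_k}: Y^k\in\Omega,~t_k\downarrow0\Big\},\qquad
\NF_\Omega(X):=[\TB_\Omega(X)]^\circ .
\]
For the affine set they are $\TL(X)=\ker\cA$ and $\NL(X)=\cA^*(\R^l)$.

Fix $X\in\cL\cap\R(r)$ of rank $s$ and a full singular value decomposition $X=U\Sigma V^\top$. Let $\Gamma$ index the nonzero singular values. The theorem of \cite{LXL} also involves the union of subspaces
\[
\R_X(r):=\bigcup_{J\in\cJ}\{U_JBV_J^\top:B\in\R^{r\times r}\}\subseteq\R(r),\qquad
\cJ:=\{J:\Gamma\subseteq J\subseteq\{1,\ldots,n\},~|J|=r\}.
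\]
Renumber the singular vectors so that $\Gamma=\{1,\ldots,s\}$. The isometry $Y\mapsto U^\top YV$ preserves rank, so after applying it to all the data we may take $U$ and $V$ to be identity matrices. Partition every matrix after its first $s$ rows and columns:
\[
Y=\begin{bmatrix}Y_{11}&Y_{12}\\Y_{21}&Y_{22}\end{bmatrix},\qquad
X=\begin{bmatrix}X_{11}&0\\0&0\end{bmatrix}\quad\text{with $X_{11}$ invertible}.
\]
(If $s=0$, then $Y_{22}=Y$ and the other blocks are empty.) Now $\R_X(r)$ is the set of matrices supported in $J\times J$ for some $J\in\cJ$, and the two assumptions of \cite{LXL} read as follows.

\begin{assumption}\label{ass1}
The family $T_X^i:=\begin{bmatrix}A^i_{11}&A^i_{12}\\A^i_{21}&0\end{bmatrix}$, $1\le i\le l$, is linearly independent.
\end{assumption}

\begin{assumption}\label{ass2}
The family $R_X^i:=\begin{bmatrix}A^i_{11}&0\\0&0\end{bmatrix}$, $1\le i\le l$, is linearly independent.
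\end{assumption}

The $A^i$ are independent after the entries in certain positions are set to zero if and only if the $A^i$ and the matrices $E_{jk}$ for those positions are jointly independent. Since a linear map is onto exactly when its component functionals are independent, we have
\begin{align}
\text{Assumption \ref{ass1}}&\iff H\mapsto(\cA(H),H_{22})\ \text{is onto},\label{onto1}\\
\text{Assumption \ref{ass2}}&\iff H\mapsto(\cA(H),H_{12},H_{21},H_{22})\ \text{is onto}.\label{onto2}
\end{align}
In particular, Assumption \ref{ass2} implies Assumption \ref{ass1}. The following lemma turns surjectivity of this kind into an intersection rule.

\begin{lemma}\label{chart}
Let $\cK$ be a closed cone in a Euclidean space $\cE$, and let $F$ be a $C^1$ map from a neighborhood of $X\in\cL$ into $\cE$, with $F(X)=0$ and derivative $D:=F'(X)$. Suppose that a set $\Omega$ coincides with $F^{-1}(\cK)$ near $X$ and that $(\cA,D):\R^{m\times n}\to\R^l\times\cE$ is onto. Then
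\[
\NF_\Omega(X)=D^*\cK^\circ\qquad\text{and}\qquad \NF_{\cL\cap\Omega}(X)=\NL(X)+\NF_\Omega(X).
\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $\cZ:=\ker(\cA,D)$, and put
\[
\Phi(Y):=\big(\cA(Y)-b,~F(Y),~P(Y-X)\big)\in\R^l\times\cE\times\cZ .
\]
Then $\Phi(X)=0$. The derivative $M:=\Phi'(X)=(\cA,D,P)$ is injective, and it acts between spaces of equal dimension because $(\cA,D)$ is onto. By the inverse function theorem, $\Phi$ is a $C^1$ diffeomorphism between neighborhoods of $X$ and $0$. For $Y$ near $X$ we have $Y\in S\iff\Phi(Y)\in\cC$, where $(S,\cC)$ is either of the pairs
\[
(\Omega,~\R^l\times\cK\times\cZ),\qquad(\cL\cap\Omega,~\{0\}\times\cK\times\cZ).
\]

If $H=\lim(Y^k-X)/t_k$ with $Y^k\in S$ and $t_k\downarrow0$, then $MH=\lim\Phi(Y^k)/t_k$ lies in the closed cone $\cC$. Conversely, if $MH\in\cC$, then the curve $\Phi^{-1}(tMH)=X+tH+o(t)$ lies in $S$ for small $t\ge0$. Hence
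\begin{equation}\label{transport}
\TB_S(X)=M^{-1}\cC,\qquad\text{and so}\qquad \NF_S(X)=M^*\cC^\circ .
\end{equation}
For the two pairs, $\cC^\circ$ is $\{0\}\times\cK^\circ\times\{0\}$ and $\R^l\times\cK^\circ\times\{0\}$. The images under $M^*$ are $D^*\cK^\circ$ and $\cA^*(\R^l)+D^*\cK^\circ$.
\end{proof}

Each part of the intersection rule now comes from one choice of $F$.

\begin{theorem}\label{main}
Let $X\in\cL\cap\R(r)$ have rank $s\le r$.
\begin{itemize}
\item[(i)] Under Assumption \ref{ass1},
\begin{equation}\label{rule1}
\NF_{\cL\cap\R(r)}(X)=\NL(X)+\NF_{\R(r)}(X).
\end{equation}
If moreover $s<r$, then $\NF_{\R(r)}(X)=\{0\}$, so both sides equal $\NL(X)$.
\item[(ii)] Under Assumption \ref{ass2}, the conclusions of (i) hold, and also
\begin{equation}\label{rule2}
\NF_{\cL\cap\R(r)}(X)\subseteq\NF_{\cL\cap\R_X(r)}(X)=\NL(X)+\NF_{\R_X(r)}(X).
\end{equation}
\end{itemize}
\end{theorem}

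\begin{proof}
(i) For $Y$ near $X$ the block $Y_{11}$ is invertible. Take
\[
F(Y):=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12},\qquad \cK:=\{B\in\R^{(m-s)\times(n-s)}:\rank(B)\le r-s\}.
\]
Block row and column elimination reduces $Y$ to $\mathrm{diag}(Y_{11},F(Y))$, so $\rank(Y)=s+\rank(F(Y))$. Thus $\R(r)$ coincides near $X$ with the preimage under $F$ of the closed cone $\cK$. Since $F(X+H)=H_{22}+O(\|H\|_F^2)$, we have $F(X)=0$ and $DH=H_{22}$. By \eqref{onto1}, Lemma \ref{chart} applies and gives \eqref{rule1}. If $s<r$, then $\cK$ contains every $\pm E_{jk}$, so $\cK^\circ=\{0\}$ and $\NF_{\R(r)}(X)=D^*\cK^\circ=\{0\}$.

(ii) Part (i) applies because Assumption \ref{ass2} implies Assumption \ref{ass1}. The inclusion in \eqref{rule2} holds because $\R_X(r)\subseteq\R(r)$. For the equality, take
\[
F(Y):=(Y_{12},Y_{21},Y_{22}),\qquad \cK:=F(\R_X(r)).
\]
Here $F$ is linear, $F(X)=0$, and $\cK$ is a finite union of subspaces, hence a closed cone. Every $J\in\cJ$ contains $\Gamma$, so membership of $Y$ in $\R_X(r)$ does not depend on $Y_{11}$; that is, $\R_X(r)=F^{-1}(\cK)$. By \eqref{onto2}, Lemma \ref{chart} gives the equality.
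\end{proof}

\begin{remark}
Theorem \ref{main} contains all three assertions of \cite[Theorem 2.1]{LXL}, which are:
\begin{itemize}
\item[(a)] \eqref{rule1}, when $s=r$ and Assumption \ref{ass1} holds;
\item[(b)] \eqref{rule2}, when $s<r$ and Assumption \ref{ass2} holds;
\item[(c)] \eqref{rule1} with both sides equal to $\NL(X)$, when the hypotheses of (b) hold and, in addition, $\NF_{\R_X(r)}(X)\subseteq\TL(X)$.
\end{itemize}
The additional inclusion in (c) was not needed above. The statement in \cite{LXL} also notes that it is automatic when $m=n$ and $s\le r-2$. Indeed, every position $(j,k)$ then lies in $J\times J$ for some $J\in\cJ$, so every $\pm E_{jk}$ is tangent to $\R_X(r)$ at $X$ and $\NF_{\R_X(r)}(X)=\{0\}$.
\end{remark}

\begin{remark}
Under Assumption \ref{ass1}, the first identity in \eqref{transport} also yields the tangent cone (compare \cite{YGY}):
\[
\TB_{\cL\cap\R(r)}(X)=\{H:\cA(H)=0,~\rank(H_{22})\le r-s\}.
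\]
Moreover, the proofs remain valid when $\cA(Y)-b$ is replaced by any $C^1$ map $h(Y)$, with $\cL:=h^{-1}(0)$ and $\cA:=h'(X)$. They therefore give the Fr\'echet normal cone in the nonlinear setting of \cite{WXL} as well. That paper also determines the proximal normal cone, which we do not consider.
\end{remark}

Independence of the $A^i$ themselves cannot replace Assumption \ref{ass1}.

\begin{example}
Let $m=n=2$, $r=1$, $A^1=E_{11}+E_{22}$, $A^2=E_{12}-E_{21}$ and $b=0$. Then $\cL$ is the plane of symmetric matrices with zero trace. Its nonzero elements have negative determinant, so $\cL\cap\R(1)=\{0\}$. At $X=0$ the left side of \eqref{rule1} is $\R^{2\times2}$, whereas the right side is the span of $A^1$ and $A^2$.
\end{example}

\section{Optimality Conditions}

The intersection rule produces multipliers for the Lagrangian $L(X,y):=f(X)+\langle y,\cA(X)-b\rangle$. We use the terminology of \cite{LXL}.

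\begin{definition}
A feasible matrix $X$ is an \emph{$F$-stationary point} of \eqref{P}, with multiplier $y\in\R^l$, if $-\nabla_XL(X,y)\in\NF_{\R(r)}(X)$.
\end{definition}

The next statement includes the necessary condition \cite[Theorem 3.1(i)]{LXL}.

\begin{theorem}\label{kkt}
A local minimizer $X$ of \eqref{P} that satisfies Assumption \ref{ass1} is an $F$-stationary point. If $\rank(X)<r$, its multiplier satisfies $\nabla f(X)+\cA^*y=0$.
\end{theorem}

\begin{proof}
Let $H=\lim(Y^k-X)/t_k$ with $Y^k$ feasible and $t_k\downarrow0$. Then
\[
\langle\nabla f(X),H\rangle=\lim_{k\to\infty}\frac{f(Y^k)-f(X)}{t_k}\ge0 .
\]
Hence $-\nabla f(X)\in\NF_{\cL\cap\R(r)}(X)$. Since $\nabla_XL(X,y)=\nabla f(X)+\cA^*y$, both claims follow from Theorem \ref{main}(i).
\end{proof}

\section{Applications}

We check the hypothesis of Theorem \ref{kkt} for the two models discussed in \cite{LXL}. In the original coordinates $H_{22}=U_\perp^\top HV_\perp$, where the columns of $U_\perp$ and $V_\perp$ are orthonormal bases of $\ker X^\top$ and $\ker X$. In both models $\cA$ is onto. By \eqref{onto1}, it is therefore enough to show that $H\mapsto HV_\perp$ maps $\ker\cA$ onto $\R^{m\times(n-s)}$.

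\medskip
\noindent{\bf Hankel matrix approximation.}
Here $\cL=\ker\cA$ is the space of matrices $H=(h_{j+k-1})_{j,k}$, described by $(m-1)(n-1)$ independent equations. Suppose that $s=r=n-1$, so that $V_\perp$ is a single vector $v$, and let $v_p$ be its last nonzero entry. For any $c\in\R^m$, the equations
\[
(Hv)_j=v_1h_j+\cdots+v_ph_{j+p-1}=c_j,\qquad j=1,\ldots,m,
\]
can be solved successively for $h_p,\ldots,h_{m+p-1}$. Thus, for $r=n-1$, every local minimizer of rank $r$ is $F$-stationary.

\medskip
\noindent{\bf Low-rank representation over a manifold.}
Here $m=n$ and the affine constraint is $Xe=e$, where $e$ is the vector of ones. Since $e\notin\ker X$, the matrix $[\,e~~V_\perp]$ has independent columns. We can therefore prescribe $HV_\perp$ freely subject to $He=0$. Thus Assumption \ref{ass1} holds at every feasible point, and every local minimizer, of any rank, is $F$-stationary. Related linear constraints are checked in \cite[Section 3.2]{WXL}.

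\section{Conclusions}

Near a feasible point that satisfies Assumption \ref{ass1}, one system of coordinates turns the affine constraint and the rank constraint into conic conditions on separate variables. The intersection rule of Li, Xiu and Luo is then the formula for the polar of a product, and the same lemma handles their auxiliary union of subspaces. The distinction between rank $r$ and lower rank enters only at the last step, in computing the polar of the cone of matrices of rank at most $r-s$.

\end{document}
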